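# How much negativity does a root n bandwidth selector need?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Root n bandwidth selectors for a kernel density estimator can be assembled from nonnegative kernels alone. This paper shows that they must still act like kernels with negative mass, and determines how much is needed. The *negativity* of a selector is defined from its second order Hoeffding projection, without reference to how it is computed. We find the minimax rate of the root mean square relative error under every bound $\eta\in[0,1]$ on the negativity, over Sobolev balls of order $s>3$ of densities bounded below on an interval. With no negativity the rate is $n^{-4/13}$, however large $s$ is. For $s\ge17/4$, negativity of order $n^{-(4s-17)/\{18(s-3)\}}$ is necessary and sufficient for the root n rate. For $s>17/4$, the best constant is attainable exactly when the bound is of larger order than this. In comparison, the Jones–Marron–Park selector, with Gaussian kernels and a nonrandom pilot constant, has limiting negativity about 0.0709.

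AMS Subject Classification: 62G07, 62G20.

key words: bandwidth factorization, bandwidth selection, higher order kernels, Hoeffding projection, lower bounds, smoothed cross-validation

short title: negativity in bandwidth selection

## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from a density $f$, and consider the kernel estimator
$$\hat f_h(x)=n^{-1}\sum_{i=1}^nK_h(x-X_i),\qquad K_h(x)=K(x/h)/h .$$
A bandwidth selector $\hat h$ is judged here by its relative distance from $h_0$, a minimizer of $\mathrm{MISE}(h)=E\int(\hat f_h-f)^2$.

The unconstrained problem is well understood. Hall and Marron (1991) showed that the relative rate cannot be faster than $n^{-1/2}$, and Fan and Marron (1992) found the best constant. Both results are tied to estimation of $\int(f'')^2$, whose minimax rates are due to Bickel and Ritov (1988). The rate $n^{-1/2}$ was attained by Hall, Sheather, Jones and Marron (1991) with higher order kernels, and by Chiu (1991) with Fourier methods. Straightforward use of a nonnegative pilot kernel gives only $n^{-4/13}$; see Hall and Marron (1987), Park and Marron (1990) and Hall, Marron and Park (1992).

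Jones, Marron and Park (1991) discovered that this gap can be closed with nonnegative kernels. In smoothed cross-validation they let the pilot bandwidth be proportional to $n^ph^m$, and found a cancellation at $m=-2$ which, with suitable tuning, gives $n^{-1/2}$. They concluded that this rate has no intrinsic connection with higher order kernels. Kim, Park and Marron (1994) went on to attain the best constant with nonnegative kernels.

This paper asks how far the removal of negative weights can really be taken. The question cannot be settled by inspecting the ingredients of a selector. If $\hat f_g$ has a Gaussian kernel, then $\int(\hat f_g'')^2$ decreases continuously from $\infty$ to $0$ as $g$ increases. So *every* selector is a plug-in rule with a nonnegative pilot kernel and some data based pilot bandwidth.

We therefore measure negative weight by the way in which a selector responds to pairs of observations. The main result is the exact order of the trade-off between this quantity and accuracy, in mean square and uniformly over a Sobolev class of order $s>3$. The lower bound assumes no particular form for the selector, so it covers any number of stages and any data based pilots. One end of the trade-off is the known unconstrained minimax rate. The other end is $n^{-4/13}$, which is thus a barrier for all selectors without negativity.

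Several ideas are borrowed. Viewing a selector through its implicit estimate of $\int(f'')^2$ is standard; see for example Hjort (1999). The lower bound is a statistical relative of the saturation theory of positive operators (Korovkin 1960). It adapts the classical inequality $1-\psi(kt)\le k^2\{1-\psi(t)\}$ for real characteristic functions. The difficulty is that a general selector has no convolution structure, and its response to pairs changes with the unknown density. The matching construction uses the two term expansion of Hall, Sheather, Jones and Marron (1991), flat-top kernels (Politis and Romano 1999) and twicing (Stuetzle and Mittal 1979). Its kernel has a narrow core and a wide, light correction, as do those of Savchuk, Hart and Sheather (2010).

Section 2 gives the definition and the trade-off. Section 3 computes the negativity of the Gaussian Jones–Marron–Park selectors. Proofs are in Section 4.

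## 2. Asymptotic Theory

Write $R(u)=\int u^2$, $m_j(K)=\int x^jK(x)\,dx$ and $\tilde u(t)=\int e^{itx}u(x)\,dx$. The $L^p$ norm is $\|\cdot\|_p$, and the Sobolev norm is given by
$$\|f\|_{(s)}^2=(2\pi)^{-1}\int(1+t^2)^s|\tilde f(t)|^2\,dt.$$
Let $I=[-1,1]$; any other fixed interval would do. Put
$$\theta=R(f''),\qquad \tau(h)=\frac{R(K)}{n\,m_2(K)^2h^5},\qquad T=\tau(\hat h),\qquad T_0=\tau(h_0).$$
Thus $T$ is the estimate of $\theta$ which returns $\hat h$ when inserted in the usual plug-in formula. The assumptions are as follows.

**(A.1)** $K$ is a symmetric probability density with $R(K)<\infty$ and $m_6(K)<\infty$.

**(A.2)** For fixed $s>3$ and $B,\beta>0$, $\mathcal F$ is the class of densities with $\|f\|_{(s)}\le B$ and $\inf_If\ge\beta$. Some density $f_0$ satisfies both inequalities strictly.

**(A.3)** A selector is a symmetric measurable function of the sample with $T\in[\tau_1,\tau_2]$. Here $0<\tau_1<\inf_{\mathcal F}\theta$ and $\sup_{\mathcal F}\theta<\tau_2<\infty$ are fixed.

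The range in (A.3) confines $n^{1/5}\hat h$ to an arbitrarily wide fixed interval. Lemma 4.1 shows that such $\tau_1,\tau_2$ exist.

Let $\mathcal U$ be the space of real, infinitely differentiable functions which are supported in $I$ and have integral zero. For $u,v\in\mathcal U$ define
$$Q_f(u,v)=\frac12\,\frac{\partial^2}{\partial\alpha\,\partial\alpha'}E_{f+\alpha u+\alpha'v}T\,\Big|_{\alpha=\alpha'=0}
=\binom n2\iint E_f\{T(x,y,X_3,\dots,X_n)\}\,u(x)v(y)\,dx\,dy. \tag{2.1}$$
This bilinear form depends only on the second order Hoeffding projection of $T$. Put
$$\|Q_f\|=\sup\{|Q_f(u,v)|:\ u,v\in\mathcal U,\ \|u''\|_1\le1,\ \|v''\|_\infty\le1\},$$
and define the **negativity** of the selector by
$$\nu(\hat h)=\tfrac12\Big(\sup_{f\in\mathcal F}\|Q_f\|-1\Big)_+ .$$

To see what this measures, consider the kernel estimate
$$\hat\theta_W=\{n(n-1)\}^{-1}\sum_{i\ne j}W^{(4)}(X_i-X_j), \tag{2.2}$$
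where $W$ is a smooth symmetric kernel of integral one, with its bandwidth absorbed. For $T=\hat\theta_W$, integration by parts gives
$$Q_f(u,v)=\iint W(x-y)u''(x)v''(y)\,dx\,dy,\qquad \|Q_f\|\le\|W\|_1=1+2\int W^-, \tag{2.3}$$
where $W^-$ is the negative part. For a kernel of fixed shape, this bound is attained in the limit as the bandwidth tends to zero, as shown in the proof of Theorem 3. Adding a constant, such as a diagonal term, does not change $Q_f$.

More generally, suppose that each $Q_f$ has a representation as in (2.3) by some kernel $W_f(x,y)$ with $\int W_f(x,y)\,dy=1$. Then
$$\nu\le\sup_{f,x}\int W_f^-(x,y)\,dy.$$
So a lower bound on $\nu$ forces negative mass into every such "equivalent kernel", even one which varies with location, with $n$ and with $f$.

For $0\le\eta\le1$ let
$$\bar\eta=\max(\eta,n^{-4/13}),\qquad D_n(\eta)=n^{-4(s-2)/(4s+1)}\;\bar\eta^{\,-9(s-3)/(4s+1)}.$$

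**Theorem 1:** under (A.1)–(A.3), there are $c,C>0$ such that, for all large $n$ and all $\eta\in[0,1]$,
$$c\,\{n^{-1/2}+D_n(\eta)\}\ \le\ \inf_{\hat h:\ \nu(\hat h)\le\eta}\ \sup_{f\in\mathcal F}\Big\{E_f\Big(\frac{\hat h-h_0}{h_0}\Big)^2\Big\}^{1/2}\ \le\ C\,\{n^{-1/2}+D_n(\eta)\}.$$
The bounds for $\eta=1$ also hold with no constraint on $\nu$.

Four cases show the content of the theorem.

**Case 1:** $\eta\le n^{-4/13}$. Here $D_n(\eta)=n^{-4/13}$ for every $s>3$. A selector without negativity gains nothing in rate from further smoothness.

**Case 2:** the best rate, $3<s\le17/4$. This rate is $n^{-4(s-2)/(4s+1)}$. Every selector attaining it has $\liminf\nu>0$, as does a higher order kernel of fixed shape.

**Case 3:** the root n rate, $s\ge17/4$. Since $D_n(\eta_n^*)=n^{-1/2}$ for
$$\eta_n^*=n^{-(4s-17)/\{18(s-3)\}},$$
negativity of order $\eta_n^*$ is necessary and sufficient. The exponent increases from $0$ towards $2/9$ with $s$. No Sobolev class therefore permits a root n selector with negativity $O(n^{-2/9})$.

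**Case 4:** intermediate rates. For $4/13<\rho\le\min\{1/2,\,4(s-2)/(4s+1)\}$, the least negativity compatible with the rate $n^{-\rho}$ has order
$$n^{-\{4(s-2)-\rho(4s+1)\}/\{9(s-3)\}}.$$
Jones, Marron and Park obtained the rates $n^{-5/14}$, $n^{-8/17}$ and $n^{-1/2}$. When $s=6$, attaining these uniformly costs negativity of order $n^{-11/42}$, $n^{-8/51}$ and $n^{-7/54}$ respectively.

The best constant costs slightly more than the best rate. For $s>17/4$ put
$$L_f=2n^{-1}\sum_{i=1}^n\{f^{(4)}(X_i)-\theta\},$$
and call a sequence of selectors *efficient* if
$$\sup_{f\in\mathcal F}\ n\,E_f\Big(\frac{\hat h-h_0}{h_0}+\frac{L_f}{5\theta}\Big)^2\to0 .$$
For such a sequence $n^{1/2}(\hat h-h_0)/h_0$ is asymptotically normal, with the Fan–Marron variance $\frac4{25}\{\int(f^{(4)})^2f/\theta^2-1\}$.

**Theorem 2:** under (A.1)–(A.3) with $s>17/4$, let $\eta_n\in[0,1]$. There is an efficient sequence of selectors with $\nu(\hat h)\le\eta_n$ if and only if $\eta_n/\eta_n^*\to\infty$.

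Uniformity in $f$ is essential to these lower bounds, since at a single density the constant selector $h_0$ has no error and no negativity. The selectors used for the upper bounds depend on $s$ and $B$. They show that the bounds are sharp, and no claim is made about their small sample behavior.

## 3. Smoothed Cross-Validation

Let $K$ and the pilot kernel both be the standard normal density $\phi$, and let $\tilde P_n(t)=n^{-1}\sum_j e^{itX_j}$. The criterion of Jones, Marron and Park is then
$$\mathrm{SCV}(h)=\frac{R(K)}{nh}+\frac1{2\pi}\int(1-e^{-h^2t^2/2})^2\,e^{-g^2t^2}\Big\{|\tilde P_n(t)|^2-\frac{1-\Delta}n\Big\}dt,\qquad g=C_0n^ph^m .$$
Here $\Delta=1$ retains the diagonal terms and $\Delta=0$ removes them.

**Theorem 3:** assume (A.2), and let $\hat h$ be the smallest minimizer of $\mathrm{SCV}(h)$ over the range in (A.3). Let $C_0>0$, $p$ and $m$ be nonrandom constants with $0<m/5-p<1/6$. Then, for either value of $\Delta$,
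$$\sup_{f\in\mathcal F}\big|\,\|Q_f\|-\|G\|_1\big|\to0,\qquad\text{where}\quad G(x)=\Big\{1+\frac m4(x^2-1)\Big\}\phi(x).$$
In particular $\nu(\hat h)\to\int G^-$.

The four tunings of Jones, Marron and Park have $m/5-p=2/13$, $1/7$, $2/17$ and $1/9$, so all are covered. Versions in which $C_0$ is estimated fall under Theorem 1 but not under Theorem 3.

The kernel $G$ has second moment $1+m/2$ and fourth moment $3(1+m)$. This accounts for the factors $1+m/2$ and $1+m$ in their first two bias constants. At $m=-2$,
$$G(x)=\tfrac12(3-x^2)\phi(x),$$
which is the Gaussian based fourth order kernel of Wand and Schucany (1990). Its negative mass is
$$\int_{\sqrt3}^\infty(x^2-3)\phi(x)\,dx\approx0.0709 .$$
The factorization thus creates a higher order kernel when the criterion is differentiated. For $s\le17/4$, Theorem 1 says that every rate optimal selector must likewise have nonvanishing negativity. For $s>17/4$, the root n rate allows the negativity to be reduced to order $\eta_n^*$, and no further.

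## 4. Proofs

Throughout, $n$ is large. Constants $c,C$ and order symbols are uniform in $f\in\mathcal F$ and in $\eta$. A pair $u,v\in\mathcal U$ is called *normalized* if $\|u''\|_1\le1$ and $\|v''\|_\infty\le1$. For such a pair, $\|v''\|_1\le2$ and $|u|,|v|\le4$.

For a bounded symmetric statistic $S$, let $Q^S_f$ be the form (2.1) with $S$ in place of $T$, and let
$$\delta_f(S)^2=\inf\Big\{E_f\Big(S-\sum_i\psi(X_i)\Big)^2:\ E_f\psi(X_1)=0,\ E_f\psi(X_1)^2<\infty\Big\}.$$
We state four lemmas, derive the theorems from them, and then prove the lemmas.

**Lemma 4.1:** under (A.1) and (A.2), $\theta$ is bounded away from $0$ and $\infty$ on $\mathcal F$, and $T_0=\Psi(f)+O(r_n)$, where
$$\Psi(f)=\theta-\gamma n^{-2/5}R(f''')\,\theta^{-2/5},\qquad r_n=n^{-2(s-2)/5}+n^{-3/5},$$
and $\gamma=\{m_4(K)/(4m_2(K))\}\{R(K)/m_2(K)^2\}^{2/5}$.

Note that $r_n=o\{n^{-1/2}+D_n(1)\}$ and $D_n(1)\le D_n(\eta)$.

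**Lemma 4.2:** for bounded symmetric $S$ and $f\in\mathcal F$, we have $|E_fS|\le\delta_f(S)$ and
$$Q_f^S(u,v)=\iint q(x,y)u(x)v(y)\,dx\,dy,\qquad\text{with }\ \|q\|_{L^2(I^2)}\le n\,\delta_f(S)/\beta .$$
In particular $\|Q^S_f\|\le Cn(E_fS^2)^{1/2}$.

The next lemma is the core of the lower bound.

**Lemma 4.3:** let $T$ be any bounded symmetric statistic with $\sup_f\|Q_f\|\le1+2\eta$, where $\eta\ge0$. Put $\delta=\sup_f\delta_f\{T-\Psi(f)\}$. There is $c_0>0$, depending only on $K$ and $\mathcal F$, such that for all integers $J,N\ge1$,
$$c_0\ \le\ n\delta\,(JN)^{-9/2}+N^2\big\{\delta J^{2s-4}+n^{-2/5}J^2+\eta\,1(N>1)\big\}.$$

The last lemma evaluates (2.1) for smooth statistics. Let $x\mapsto k_x$ be a measurable map into a real separable Hilbert space, both of which may depend on $n$. Suppose $\|k_x\|\le A$, where $1\le A^2\le n^{5/6}$. For a function $u$ write $k_u=\int k_xu(x)\,dx$, and put
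$$Y=n^{-1}\sum_{i=1}^nk_{X_i},\qquad Y'=n^{-1}\sum_{i=3}^nk_{X_i}.$$

**Lemma 4.4:** fix $r>0$.

(a) $E_f\|Y-k_f\|^2\le CA^2/n$ and $P_f(\|Y-k_f\|>r)\le\exp(-cn^{1/6})$. The same holds for $Y'$.

(b) Let $S$ be symmetric, with $|S|\le C$. Suppose that $S=\Phi(Y)$ whenever $\|Y-k_f\|<2r$, where $\Phi$ has four continuous derivatives bounded by $C$ on that ball. Let $\mathcal E=\{\|Y'-k_f\|\le r\}$. Then, uniformly over normalized pairs,
$$Q^S_f(u,v)=\frac{n-1}{2n}E_f\{1_{\mathcal E}\,\Phi''(Y')(k_u,k_v)\}+O\Big\{\frac{A^2(\|k_u\|+\|k_v\|)}n+\frac{A^4}{n^2}\Big\}.$$

### Proof of Theorem 1

By Lemma 4.1, $T_0\in[\tau_1,\tau_2]$. Since $\hat h/h_0=(T_0/T)^{1/5}$, the quantities $|\hat h-h_0|/h_0$ and $|T-T_0|$ are within constant factors of each other. By the bound on $r_n$, it suffices to prove both inequalities for the error $T-\Psi(f)$.

Both directions use the two scales
$$g=(\bar\eta^{\,s-3}/n)^{2/(4s+1)},\qquad b=g\,\bar\eta^{-1/2}=(n^4\bar\eta^{13})^{-1/(8s+2)}.$$
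Writing $D=D_n(\eta)$, direct substitution gives
$$n^{-2/13}\le g\le n^{-2/(4s+1)},\qquad g\le b\le1,\qquad D=n^{-1}g^{-9/2}=\bar\eta\,b^{2s-4}=g^2b^{2s-6}. \tag{4.1}$$

*Lower bound.* Fix $\epsilon\in(0,1]$ with $4\epsilon^2\le c_0/4$. In Lemma 4.3 take $J=\lceil1/b\rceil$ and $N=\lceil\epsilon\bar\eta^{-1/2}\rceil$. Then
$$J\le2/b,\qquad N\le2\bar\eta^{-1/2},\qquad \epsilon/g\le JN\le4/g.$$
If $N>1$, then $N\le2\epsilon\bar\eta^{-1/2}$, so $N^2\eta\le c_0/4$. Also $n^{-2/5}(JN)^2\le16n^{-2/5+4/13}\to0$. Hence
$$c_0/2\le C\delta\,(ng^{9/2}+\bar\eta^{-1}b^{4-2s})=2C\delta/D,$$
that is,
$$\sup_f\delta_f\{T-\Psi(f)\}\ge c\,D_n(\eta). \tag{4.2}$$
The left side is at most the largest root mean square error. When $\eta=1$ we have $N=1$, and the constraint on $\nu$ has not been used.

The term $n^{-1/2}$ comes from the usual two point argument. Fix $u\in\mathcal U$, $u\neq0$. The function $\alpha\mapsto R(f_0''+\alpha u'')$ is strictly convex, so it has nonzero derivative at some arbitrarily small $\alpha$. For such a fixed $\alpha$, the densities $f=f_0+\alpha u$ and $f_1=f+n^{-1/2}u$ lie in $\mathcal F$, and $|\Psi(f_1)-\Psi(f)|\ge cn^{-1/2}$. The likelihood ratio of the sample has second moment $(1+n^{-1}\int u^2/f)^n\le C$ under $f$. By the Cauchy–Schwarz inequality,
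$$cn^{-1/2}\le E_{f_1}|T-\Psi(f_1)|+E_{f_1}|T-\Psi(f)|\le C\sup_{f\in\mathcal F}[E_f\{T-\Psi(f)\}^2]^{1/2}.$$

*Construction.* Let $M$ be a symmetric probability density in the Schwartz class, with $\tilde M$ supported in $[-1,1]$. Let $Z$ be a symmetric Schwartz function with $0\le\tilde Z\le1$, $\tilde Z=1$ on $[-\frac12,\frac12]$ and $\tilde Z=0$ outside $[-1,1]$. Put
$$W=M_g+Z_b-M_g*Z_b .$$
Taylor's formula gives $\|Z_b-M_g*Z_b\|_1\le\frac12g^2m_2(M)\|(Z_b)''\|_1$, so
$$\|W\|_1\le1+C\bar\eta. \tag{4.3}$$
Since $1-\tilde W(t)=\{1-\tilde M(gt)\}\{1-\tilde Z(bt)\}$, we also have
$$|\tilde W(t)|\le1(|t|\le1/g),\qquad|1-\tilde W(t)|\le C\min(1,g^2t^2)\,1\{|t|\ge1/(2b)\}. \tag{4.4}$$

To estimate the second term of $\Psi$, let $d=n^{-1/22}$, $\bar f=n^{-1}\sum_iZ_d(\cdot-X_i)$ and
$$\Phi(z)=\min\{R(z'''),4B^2\}\,\max\{R(z''),\tau_1\}^{-2/5}.$$
With $\hat\theta_W$ as in (2.2), put
$$T^*=\hat\theta_W-\gamma n^{-2/5}\Phi(\bar f),$$
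and let $T$ be the point of $[\tau_1,\tau_2]$ nearest to $T^*$.

*Error of the construction.* We have $E_f\hat\theta_W=(2\pi)^{-1}\int t^4\tilde W|\tilde f|^2$. By (4.4), $|1-\tilde W(t)|\le Cg^2b^{2s-6}|t|^{2s-4}$. So the bias of $\hat\theta_W$ is $O(D)$.

The degenerate part of this U-statistic has variance at most
$$Cn^{-2}R(W^{(4)})R(f)\le Cn^{-2}g^{-9}=CD^2.$$
Its linear part is
$$2n^{-1}\sum_i\{(W^{(4)}*f)(X_i)-E_f\hat\theta_W\}. \tag{4.5}$$
As $f$ is uniformly bounded, (4.5) has variance at most $Cn^{-1}R(W^{(4)}*f)$. This is $O(n^{-1})$ if $s\ge4$. If $s<4$, it is $O(n^{-1}g^{2s-8})=O(D^2)$, because $ng^{2s+1}\le1$ by (4.1).

Now use Lemma 4.4(a) in the Sobolev space of order 3, with $k_x=Z_d(\cdot-x)$ and $A^2=Cd^{-7}$. The function $\Phi$ is Lipschitz on this space, and $\Phi(Z_d*f)-\Phi(f)=O(d^{2s-6})$. Hence
$$n^{-2/5}[E_f\{\Phi(\bar f)-\Phi(f)\}^2]^{1/2}\le Cn^{-2/5}\{n^{-15/44}+n^{-(s-3)/11}\}=o\{n^{-1/2}+D_n(1)\}. \tag{4.6}$$
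For the last step put $y=4s+1$, and note that
$$\frac25+\frac{s-3}{11}-\frac{4(s-2)}{4s+1}=\frac y{44}+\frac9y-\frac{197}{220}\ \ge\ \frac6{\sqrt{44}}-\frac{197}{220}>0 .$$
Thus $T^*-\Psi(f)$ has root mean square $O(n^{-1/2}+D)$. Since $\Psi(f)\in[\tau_1,\tau_2]$, so does $T-\Psi(f)$.

*Negativity of the construction.* The contribution of $\hat\theta_W$ to $\|Q_f\|$ is bounded by (2.3) and (4.3).

For $S=\Phi(\bar f)$ use Lemma 4.4(b). On a small fixed ball about $k_f=Z_d*f$ we have $\Phi(z)=R(z''')R(z'')^{-2/5}$. The remainder in the lemma is $O(A^3/n)=o(1)$. On that ball,
$$|\Phi''(z)(k_u,k_v)|\le C\big\{\|k_u'''\|_1\|k_v'''\|_\infty+\|k_u'''\|_2\|k_v''\|_2+\|k_u''\|_2\|k_v'''\|_2+\|k_u''\|_2\|k_v''\|_2\big\}.$$
Here $k_u=Z_d*u$ and $k_v=Z_d*v$. For a normalized pair, Young's inequality bounds the four products by constant multiples of $d^{-2}$, $d^{-3/2}$, $d^{-3/2}$ and $d^{-1/2}$. So the second term of $T^*$ contributes $O(n^{-2/5}d^{-2})=O(n^{-17/55})$. This is $O(\bar\eta)$, since $17/55>4/13$.

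To deal with the truncation, write
$$\hat\theta_W=\frac n{n-1}\,\frac1{2\pi}\int t^4\,\tilde W(t)\{|\tilde P_n(t)|^2-n^{-1}\}\,dt .$$
Apply Lemma 4.4(a) in $L^2([-1/g,1/g],\,t^4dt)$, regarded as a real Hilbert space, with $k_x(t)=e^{itx}$ and $A^2=g^{-5}\le n^{10/13}$. When $\|\tilde P_n-\tilde f\|\le r\le1$ we have $|T^*-\theta|\le Cr+o(1)$. If $r$ is small, this implies $T=T^*$. Also $|T^*|\le Cn$ always, so
$$E_f(T-T^*)^2=O(n^{-4}). \tag{4.7}$$
By Lemma 4.2, truncation changes $\|Q_f\|$ by $O(n^{-1})$. Altogether $\sup_f\|Q_f\|\le1+C_1\bar\eta$ for a constant $C_1\ge1$.

To meet the constraint exactly, carry out the construction with $\eta/C_1$ in place of $\eta$. This increases $D$ by at most a constant factor. If $\eta/C_1\ge n^{-4/13}$, then $\nu\le\eta$. Otherwise $D=n^{-4/13}$, and we replace $T$ by $(1-C_1D)T+C_1D\tau_1$. This adds $O(D)$ to the error, and gives $\|Q_f\|\le(1-C_1D)(1+C_1D)\le1$. ∎

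### Proof of Theorem 2

Since $D_n(\eta)=n^{-1/2}(\eta_n^*/\bar\eta)^{9(s-3)/(4s+1)}$ and $\eta_n^*\ge n^{-2/9}$, the stated condition is equivalent to $D_n(\eta_n)=o(n^{-1/2})$.

We first show that efficiency is equivalent to
$$\sup_f\,nE_f(T-T_0-L_f)^2\to0. \tag{4.8}$$
Let $e=(\hat h-h_0)/h_0$. Both $e$ and $T-T_0$ are bounded, and
$$|T-T_0+5T_0e|\le C\min\{e^2,(T-T_0)^2\}.$$
As $s-4>1/4$, the Sobolev inequality bounds $\|f^{(4)}\|_4$ on $\mathcal F$. Hence $E_fL_f^4=O(n^{-2})$.

Suppose a bounded variable $V$ equals $aL_f+V_1$, where $a$ is bounded. Then $V^2\le C(L_f^2+|V_1|)$, as is seen by considering whether $|V_1|\le|L_f|$. So either efficiency or (4.8) makes $T-T_0+5T_0e$ of order $o(n^{-1/2})$ in root mean square. Since $T_0\to\theta$ uniformly, the equivalence follows.

If (4.8) holds, the left side of (4.2) is $o(n^{-1/2})+O(r_n)=o(n^{-1/2})$. This proves necessity.

Conversely, suppose $D_n(\eta_n)=o(n^{-1/2})$, and take the selector constructed above. The final shrinkage is not needed, since $\eta_n/C_1\ge n^{-4/13}$. The bias, the degenerate part, $r_n$, and the errors in (4.6) and (4.7) are all $o(n^{-1/2})$ in root mean square. By (4.4), $R(W^{(4)}*f-f^{(4)})\to0$ uniformly. So (4.5) differs from $L_f$ by $o(n^{-1/2})$ in root mean square, and (4.8) holds. ∎

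### Proof of Theorem 3

Constants may now depend on $C_0$, $p$ and $m$. Regard $h$ and $g=C_0n^ph^m$ as functions of $\tau=\tau(h)\in[\tau_1,\tau_2]$, and denote $\tau$ derivatives by dots. Put $g_n=n^{p-m/5}$. Then $g/g_n$ is bounded away from $0$ and $\infty$, and
$$g_n\to0,\qquad h/g_n\to0,\qquad ng_n^6\to\infty.$$

Differentiating the criterion gives
$$h^{-3}\,\mathrm{SCV}'(h)=\Gamma(\tau,\tilde P_n)-\tau,$$
where
$$\Gamma(\tau,z)=B_\tau(z,z)-\frac{1-\Delta}nB_\tau(1,1),\qquad B_\tau(z_1,z_2)=\frac1{2\pi}\,\mathrm{Re}\int t^4w_\tau(t)z_1(t)\overline{z_2(t)}\,dt,$$
$$w_\tau(t)=e^{-g^2t^2}\Big[\int_1^2e^{-yh^2t^2/2}dy-\frac m2\,g^2t^2\Big(\int_0^1e^{-yh^2t^2/2}dy\Big)^2\Big].$$
The function $w_\tau$ is the Fourier transform of
$$W^\tau=\int_1^2\phi_{\sigma(y)}\,dy+\frac m2\,g^2\int_0^1\!\!\int_0^1(\phi_{\sigma(y+y')})''\,dy\,dy',\qquad\sigma(y)^2=2g^2+yh^2 .$$
Since $G=\phi+m\phi''/4$ and dilation is continuous in $L^1$,
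$$\sup_\tau\|W^\tau-G_{\sqrt2g}\|_1\to0. \tag{4.9}$$

Both $g$ and $h$ are multiples of powers of $\tau$. Hence, for some $c_1>0$ and $1\le j\le5$,
$$|w_\tau|\le Ce^{-c_1g_n^2t^2},\qquad|w_\tau-1|\le Cg_n^2t^2,\qquad|\partial_\tau^jw_\tau|\le C\min(1,g_n^2t^2)\,e^{-c_1g_n^2t^2}. \tag{4.10}$$
Work in $L^2(t^4e^{-c_1g_n^2t^2}dt)$, regarded as a real Hilbert space, with $k_x(t)=e^{itx}$. Then $k_u=\tilde u$, $Y=\tilde P_n$ and $A^2=Cg_n^{-5}$. By (4.10), $\Gamma$ has uniformly bounded derivatives up to order five when $z$ is in a bounded set. Also, uniformly in $\tau$ and for $\|z-\tilde f\|\le1$,
$$|\Gamma(\tau,z)-\theta|+|\dot\Gamma(\tau,z)|+|\ddot\Gamma(\tau,z)|\le o(1)+C\|z-\tilde f\|. \tag{4.11}$$

Choose $r$ so small that $\Gamma\in(\tau_1,\tau_2)$ and $|\dot\Gamma|\le\frac12$ for $\|z-\tilde f\|<2r$. On this ball the equation $\Gamma(\tau,z)=\tau$ has a unique root $\Phi(z)$. By the implicit function theorem, $\Phi$ has four uniformly bounded continuous derivatives. When $\tilde P_n$ is in the ball, $\mathrm{SCV}'$ changes sign only at this root, and does so from negative to positive as $h$ increases. So $T=\Phi(\tilde P_n)$ there, and Lemma 4.4(b) applies.

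For a normalized pair, $|t^2\tilde u|$ and $|t^2\tilde v|$ are at most 2. So $\|k_u\|,\|k_v\|\le Cg_n^{-1/2}$, and the remainder in the lemma is $o(1)$. Write $\Phi_u=\Phi'(z)k_u$. Implicit differentiation gives, at $\tau=\Phi(z)$,
$$(1-\dot\Gamma)\,\Phi_u=2B_\tau(z,k_u),$$
$$(1-\dot\Gamma)\,\Phi''(z)(k_u,k_v)=2B_\tau(k_u,k_v)+2\dot B_\tau(z,k_u)\Phi_v+2\dot B_\tau(z,k_v)\Phi_u+\ddot\Gamma\,\Phi_u\Phi_v. \tag{4.12}$$

By the Cauchy–Schwarz inequality, $\int t^2|\tilde f|\le C$ and $\int t^2\min(1,g_n^2t^2)|\tilde f|=o(1)$. With $\varepsilon=g_n^{-1/2}\|z-\tilde f\|$, it follows that
$$|\Phi_u|\le C(1+\varepsilon),\qquad|\dot B_\tau(z,k_u)|\le o(1)+C\varepsilon,$$
and likewise for $v$. At $z=Y'$ we have $E_f\varepsilon^2\le C/(ng_n^6)\to0$. Using (4.11) and the boundedness of $\ddot\Gamma$, the last three terms of (4.12) therefore have mean absolute value $o(1)$ on $\mathcal E$.

In the first term,
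$$B_\tau(k_u,k_v)=\iint W^\tau(x-y)u''(x)v''(y)\,dx\,dy.$$
By (4.11), $\Phi(Y')-\theta$ and $\dot\Gamma$ tend to zero in probability, uniformly in $f$. So (4.9) and bounded convergence give
$$Q_f(u,v)=\iint G_\sigma(x-y)u''(x)v''(y)\,dx\,dy+o(1), \tag{4.13}$$
uniformly over normalized pairs, where $\sigma$ is the value of $\sqrt2g$ at $\tau=\theta$. Hence $\|Q_f\|\le\|G\|_1+o(1)$.

For the reverse inequality fix $\epsilon>0$. Choose a probability density $P$ and a function $V$ with $|V|\le1$, both infinitely differentiable with compact support, such that
$$\iint G(x-y)P(x)V(y)\,dx\,dy>\|G\|_1-\epsilon.$$
With $(a_0,\dots,a_3)=(1,-3,3,-1)/8$, take
$$u''(x)=\sum_ia_iP_\sigma(x-i/4),\qquad v''(y)=\sum_i\mathrm{sign}(a_i)\,V\{(y-i/4)/\sigma\}-\psi_\sigma(y).$$
The moments of $u''$ of orders 0, 1 and 2 vanish, because it is a third difference. The corresponding moments of the sum in $v''$ are $O(\sigma)$. They can be removed by a smooth $\psi_\sigma$, supported in $I$, with $\|\psi_\sigma\|_\infty=O(\sigma)$.

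Integrating twice now gives $u,v\in\mathcal U$, with $\|u''\|_1\le1$ and $\|v''\|_\infty\le1+O(\sigma)$. In (4.13), the terms with equal indices sum to more than $\|G\|_1-\epsilon$. The remaining terms tend to zero, since $G$ is integrable and $\sigma\to0$. As $\epsilon$ is arbitrary, the theorem follows. ∎

### Proof of Lemma 4.1

Let $d\mu=|\tilde f|^2dt/(2\pi)$, and abbreviate $m_j(K)$ to $m_j$. The measure $\mu$ has mass $R(f)\ge2\beta^2$ and density at most $1/(2\pi)$. Therefore
$$c\le\int\min(1,t^4)\,d\mu\le\theta\le B^2.$$
By Parseval's identity,
$$\mathrm{MISE}(h)=\frac{R(K)}{nh}+\int\{1-\tilde K(ht)\}^2d\mu-\frac1n\int\tilde K(ht)^2d\mu .$$
Assumption (A.1) gives $c\min(1,y^2)\le1-\tilde K(y)\le m_2y^2/2$. So $\mathrm{MISE}(n^{-1/5})\le Cn^{-4/5}$, while
$$\mathrm{MISE}(h)\ge R(K)/(nh)+c\min(1,h^4)-B^2/n.$$
Hence minimizers exist, and all of them lie between $cn^{-1/5}$ and $Cn^{-1/5}$.

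With $s'=\min(s,4)$, we have for all real $y$
$$-2y\tilde K'(y)\{1-\tilde K(y)\}=m_2^2y^4-\tfrac14m_2m_4y^6+O(|y|^{2s'}).$$
For $|y|\le1$ this is Taylor's formula. For $|y|>1$ it follows from $|y\tilde K'(y)|\le m_2y^2$. Dividing the equation $h_0\,\mathrm{MISE}'(h_0)=0$ by $m_2^2h_0^4$ gives
$$T_0=\theta-\frac{m_4}{4m_2}h_0^2R(f''')+O(h_0^{2s'-4}+n^{-1}h_0^{-2}).$$
In particular $T_0=\theta+O(n^{-2/5})$. Substituting $h_0^2=\{R(K)/(nm_2^2T_0)\}^{2/5}$ completes the proof. ∎

### Proof of Lemma 4.2

The Hoeffding decomposition (Hoeffding 1948; Efron and Stein 1981) writes
$$S=E_fS+\sum_iS_1(X_i)+\sum_{i<j}S_2(X_i,X_j)+\cdots,$$
where each $S_l$ has mean zero in every argument and the summands are orthogonal. Hence
$$\delta_f(S)^2\ge(E_fS)^2+\binom n2E_fS_2(X_1,X_2)^2.$$
The function $E_fS(x,y,X_3,\dots,X_n)$ differs from $S_2(x,y)$ by a function of $x$ plus a function of $y$. These do not contribute to (2.1), since $\int u=\int v=0$. Take $q=\binom n2S_2$, and use $f\ge\beta$ on $I$. ∎

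### Proof of Lemma 4.3

We measure the response of $T$ to small waves placed in $J$ cells. Small bias forces the average response at a low frequency to be near one. Small variance forces the average response at $N$ times that frequency to be near zero. Small negativity prevents such a rapid fall.

*Step 1: the waves.* Let $U$ be the density of the sum of three independent variables uniform on $[-\pi,\pi]$. Let $\chi_0$ be an infinitely differentiable probability density supported in $[-\pi,\pi]$. Let $\xi_0$ be infinitely differentiable, with values in $[0,1]$, equal to 1 on $[-7\pi,7\pi]$ and supported in $[-8\pi,8\pi]$. Put $\chi=\chi_0*U$ and $\xi=\xi_0*U$. Then
$$\chi\ge0,\qquad0\le\xi\le1,\qquad\int\chi=\int\chi\xi=1 .$$

Both $\tilde\chi$ and $\tilde\xi$ vanish to third order at the nonzero integers. So for each integer $k\ge1$ there are smooth functions $u_k,v_k$, supported in $[-11\pi,11\pi]$ and of integral zero, with
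$$u_k''(x)=\chi(x)e^{ikx},\qquad v_k''(x)=\xi(x)e^{ikx}.$$

Divide $I$ into $J$ equal cells with centers $x_j$, and put $\ell=1/(12\pi J)$. For a function $u$ supported in $[-11\pi,11\pi]$, the function
$$u^{[j]}(x)=\ell^2u\{(x-x_j)/\ell\}$$
is supported in cell $j$. Extend $Q_f$ bilinearly to complex functions, and define the responses
$$w_{jk}=w_{jk}(f)=\ell^{-1}\,\mathrm{Re}\,Q_f\big(u_k^{[j]},\bar v_k^{[j]}\big).$$
Let $w_j^*$ be the average of $w_{jk}$ over the $N$ odd integers $k\in[N,3N)$.

*Step 2: the effect of small negativity.* Fix an odd $k\ge3$, and let $V(y)=\cos y-k^{-2}\cos ky$. The inequality $1-\cos ky\le k^2(1-\cos y)$ gives $V\le1-k^{-2}$. Since $V(y+\pi)=-V(y)$, we have $|V|\le1-k^{-2}$.

For an integer $L>k$, let $F$ be the Fejér kernel of order $L$, which is nonnegative with mean one over a period. Put
$$P(y)=\tfrac12\{F(y)-F(y+\pi)\}=2\sum_{1\le l<L,\ l\text{ odd}}(1-l/L)\cos ly .$$
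The mean of $|P|$ is at most one. For a phase $y$, define
$$u=2\sum_{1\le l<L,\ l\text{ odd}}(1-l/L)\,\mathrm{Re}(e^{ily}u_l),\qquad v=\mathrm{Re}(e^{iy}v_1)-k^{-2}\,\mathrm{Re}(e^{iky}v_k).$$
Then $u''(x)=\chi(x)P(x+y)$ and $v''(x)=\xi(x)V(x+y)$. Also $u^{[j]},v^{[j]}\in\mathcal U$, so
$$\ell^{-1}Q_f(u^{[j]},v^{[j]})\le(1+2\eta)(1-k^{-2})\int\chi(x)|P(x+y)|\,dx .$$

Average over $y\in[0,2\pi]$. By orthogonality, the left side becomes $(1-1/L)w_{j1}-k^{-2}(1-k/L)w_{jk}$. The integral on the right averages to at most one. Letting $L\to\infty$ and rearranging,
$$1-w_{jk}\le k^2(1-w_{j1}+2\eta).$$
When $N=1$ we have $w_j^*=w_{j1}$. Therefore, for every $N$, every $j$ and every $f\in\mathcal F$,
$$1-w_j^*\le\kappa_N\{1-w_{j1}+2\eta\,1(N>1)\}, \tag{4.14}$$
where $\kappa_N\le9N^2$ is the average of $k^2$ over the odd $k\in[N,3N)$.

*Step 3: the effect of small variance.* Integration by parts gives $u_k=-k^{-2}\chi e^{ikx}+O(k^{-3})$ uniformly in $x$. So for $k,l\in[N,3N)$,
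$$\Big|\int u_k\bar u_l\Big|\le(kl)^{-2}\Big|\int\chi^2e^{i(k-l)x}dx\Big|+CN^{-5}\le\frac{CN^{-4}}{1+|k-l|}.$$
The same bound holds for the $v_k$. Let $\Xi(x,y)=N^{-1}\sum_ku_k(x)\bar v_k(y)$, the sum being over the odd $k\in[N,3N)$. Then
$$\|\Xi\|_2^2\le CN^{-10}\sum_{k,l}(1+|k-l|)^{-2}\le CN^{-9}.$$

Apply Lemma 4.2 to $S=T-\Psi(f)$, in which $\Psi(f)$ is a constant, so that $Q_f^S=Q_f$. This gives
$$w_j^*=\ell^3\,\mathrm{Re}\iint q(x,y)\,\Xi\Big(\frac{x-x_j}\ell,\frac{y-x_j}\ell\Big)dx\,dy,\qquad\|q\|_{L^2(I^2)}\le Cn\delta .$$
The $J$ copies of $\Xi$ have disjoint supports, and each has $L^2$ norm $\ell\|\Xi\|_2$. By the Cauchy–Schwarz inequality, for every $f\in\mathcal F$,
$$J^{-1}\sum_j|w_j^*|\le CJ^{-1/2}\ell^4N^{-9/2}\,n\delta\le Cn\delta\,(JN)^{-9/2}. \tag{4.15}$$

*Step 4: the effect of small bias.* A small bias need not have small second derivatives at any given density, so we average over densities. The same densities must serve for all cells, in order that (4.15) can be used.

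Let $(p_1,p_2,p_3,p_4)=(\mathrm{Re}\,u_1,\mathrm{Re}\,v_1,\mathrm{Im}\,u_1,\mathrm{Im}\,v_1)$. For $\alpha=(\alpha_1,\dots,\alpha_J)$, with each $\alpha_j\in[-1,1]^4$, put
$$f_\alpha=f_0+a\sum_{j=1}^J\sum_{i=1}^4\alpha_{ji}\,p_i^{[j]},\qquad a=a_0J^{2-s}.$$
The cells are disjoint, so the double sum has Sobolev norm $O(J^{l-2})$ of each integer order $l\ge0$. By Hölder's inequality, its norm of order $s$ is $O(J^{s-2})$. Its supremum norm is $O(J^{-2})$ and its integral is zero. So for a small fixed $a_0>0$, every $f_\alpha$ lies in $\mathcal F$.

Let $\mathcal D=\partial_1\partial_2+\partial_3\partial_4$, and let $\mathcal D_j$ be this operator acting on $\alpha_j$. By (2.1) and $\int\chi\xi=1$,
$$\mathcal D_jE_{f_\alpha}T=2a^2\ell\,w_{j1}(f_\alpha),\qquad\mathcal D_jR(f_\alpha'')=2a^2\ell .$$
The first derivatives of $R(f_\alpha'')$ and $R(f_\alpha''')$ in $\alpha_j$ are $O(a\ell^{1/2})$ and $O(a\ell^{-1/2})$. Their second derivatives are $O(a^2\ell)$ and $O(a^2/\ell)$. So the chain rule gives
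$$\mathcal D_j\{R(f_\alpha''')R(f_\alpha'')^{-2/5}\}=O(a^2/\ell).$$
Thus $H(\alpha)=\Psi(f_\alpha)-E_{f_\alpha}T$ is smooth and satisfies
$$|H|\le\delta,\qquad\mathcal D_jH=2a^2\ell\,\{1-w_{j1}(f_\alpha)+O(n^{-2/5}J^2)\}, \tag{4.16}$$
the first bound coming from Lemma 4.2.

Fix a smooth probability density $\lambda$ with compact support in $(-1,1)^4$. Choose $t_0>0$ so small that
$$\pi_t=\tfrac1{16}+t\,\mathcal D\lambda\ \ge\ \tfrac1{32}\qquad\text{for }0\le t\le t_0 .$$
Each $\pi_t$ is a probability density on $[-1,1]^4$. Let $\mathbb E_t$ denote expectation when the $\alpha_j$ are independent with density $\pi_t$. The weights $\omega_j=\lambda(\alpha_j)/\pi_t(\alpha_j)$ are nonnegative, are bounded by a constant, and have mean one.

Differentiating the product density in $t$, and integrating by parts twice, gives
$$\frac d{dt}\,\mathbb E_tH=\sum_{j=1}^J\mathbb E_t(\omega_j\,\mathcal D_jH).$$
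For quantities $z_j(\alpha)$, define
$$\langle z_j\rangle=\frac1{t_0J}\int_0^{t_0}\sum_j\mathbb E_t(\omega_jz_j)\,dt .$$
This is an average with respect to a probability measure. The preceding identity gives $|\langle\mathcal D_jH\rangle|\le2\delta/(t_0J)$. Since $a^2\ell J$ is a constant multiple of $J^{4-2s}$, (4.16) yields
$$|\langle1-w_{j1}\rangle|\le C(\delta J^{2s-4}+n^{-2/5}J^2).$$
Since the weights are bounded, (4.15) yields
$$|\langle w_j^*\rangle|\le Cn\delta(JN)^{-9/2}.$$
Apply $\langle\cdot\rangle$ to (4.14) at $f=f_\alpha$, and insert these two bounds. This proves the lemma. ∎

### Proof of Lemma 4.4

Independence gives $E_f\|Y-k_f\|^2\le A^2/n$. Changing one observation changes $\|Y-k_f\|$ by at most $2A/n$. The bounded differences inequality (McDiarmid 1989) then gives
$$P_f(\|Y-k_f\|>An^{-1/2}+x)\le\exp\{-nx^2/(2A^2)\}.$$
Since $\|Y-Y'\|\le2A/n$, part (a) follows.

For (b), the complement of $\mathcal E$ contributes $O\{n^2\exp(-cn^{1/6})\}$ to (2.1). On $\mathcal E$,
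$$S(x,y,X_3,\dots,X_n)=\Phi\{Y'+(k_x+k_y)/n\}.$$
Expand to third order about $Y'$, with remainder $O(A^4/n^4)$, and integrate against $u(x)v(y)$. Terms which do not involve both $x$ and $y$ vanish. The mixed quadratic term gives $n^{-2}\Phi''(Y')(k_u,k_v)$. The mixed cubic terms give
$$\frac1{2n^3}\Big\{\int\Phi'''(Y')(k_x,k_x,k_v)u(x)\,dx+\int\Phi'''(Y')(k_u,k_y,k_y)v(y)\,dy\Big\}=O\Big\{\frac{A^2(\|k_u\|+\|k_v\|)}{n^3}\Big\}.$$
Taking expectations and multiplying by $\binom n2$ completes the proof. ∎
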